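\documentclass[11pt, reqno]{amsart}
\usepackage{amssymb, bm, mathtools, fullpage, hyperref}

\numberwithin{equation}{section}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}
\newcommand{\B}[1]{\mathbf{#1}}
\newcommand{\X}{\bm{\mathcal{X}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[A short convergence proof for CP-AltLS]{A short proof of the local convergence of alternating least squares for CP tensor decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

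\begin{abstract}
Alternating least squares (AltLS) is the standard way to fit a CP decomposition to a tensor. Hu, Iwen, Needell, and Wang showed that, from explicit neighbourhoods of the exact factors, it converges with order $N-1$ on orthogonally decomposable tensors of order $N$ and linearly on incoherently decomposable tensors.

We derive both theorems from one short estimate, obtained by examining the normal equation of the column with the largest error. No matrix is inverted, and the parallel and serial algorithms are treated together. The argument also weakens the hypothesis of the incoherent theorem: for $R$ components, the factor $R^{-2/(N-2)}$ in the permitted coherence and initial error becomes $R^{-2/(2N-3)}$.
\end{abstract}

\maketitle

\section{Introduction}

A \emph{tensor} of order $N$ is an array with $N$ indices, or \emph{modes}. A \emph{CP decomposition} writes it as a weighted sum of $R$ outer products of vectors, and the $R$ vectors that belong to one mode form a \emph{factor matrix}. The survey \cite{KB} describes these decompositions and their uses in data analysis.

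When all factor matrices but one are held fixed, fitting the remaining one is a linear least squares problem. The \emph{alternating least squares} algorithm (CP-AltLS) solves these problems repeatedly, one mode at a time. Hu, Iwen, Needell, and Wang \cite{HINW} determined explicit rates and regions of convergence for this algorithm when the exact factor matrices have orthogonal or nearly orthogonal columns. The purpose of this paper is to give a simpler proof of their two main theorems.

\subsection{Prior work}

Uschmajew \cite{U} proved local linear convergence of CP-AltLS under a nondegeneracy assumption, in a neighbourhood of unspecified size. Quantitative guarantees under incoherence were given by Anandkumar, Ge, and Janzamin \cite{AGJ} for alternating rank-one updates, and by Sharan and Valiant \cite{SV} for an orthogonalized algorithm. Tang, Chhor, Klopp, and Zhang \cite{TCKZ} study CP-AltLS in a statistical model with noise; we have not compared their proofs with the one given here.

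The closest work is \cite{HINW} itself, which contains the only earlier proof of these two theorems known to us. There, an update is written as the exact factor matrix times a product of the weights, a matrix of inner products, and an inverse Gram matrix. The inverse is controlled by a Neumann series. Diagonal and off-diagonal errors are then carried through the product and through the normalization of columns. This is done separately for the two theorems, with the help of seven lemmas and a corollary.

Three ingredients of our proof have precedents. The entrywise estimation of products of inner products is taken from \cite{HINW}. The observation that diagonal error terms only rescale columns is used by Singh and Solomonik \cite[Lemma~4.1]{SS} in an asymptotic analysis of a different alternating method. Finally, bounding the solution of a diagonally dominant system by looking at its largest entry is classical; see Varah \cite{V}. No result from these papers is assumed below.

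\subsection{Contributions}

The simplification comes from working with the normal equations instead of their solution formula, and from a suitable choice of unknowns. We compare each computed column with the multiple of the exact column that the update would return if that component were the only one. The differences satisfy a diagonally dominant system, equation \eqref{E:key}, whose right-hand side contains only interactions between distinct components. One triangle inequality bounds all of these differences, and the bound on the angles follows at once.

Perturbation lemmas for inverses, matrix products, and normalized matrices are therefore not needed, and neither is any choice of signs. The orthogonal theorem is the case of zero coherence in the same estimate. We obtain both theorems of \cite{HINW}, with better absolute constants, together with their serial versions and the convergence of the weights. In the incoherent theorem the dependence on $R$ improves as well, for instance from $R^{-2}$ to $R^{-2/3}$ when $N = 3$.

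\subsection{Organization}

Section~\ref{S:notation} fixes notation. Section~\ref{S:convergence} describes the algorithms and states the results. The main estimate is proved in Section~\ref{SS:update} and specialized to the two classes of tensors in Sections~\ref{SS:odeco} and~\ref{SS:ideco}. Section~\ref{S:example} shows by an example that the orthogonal rate is sharp. Appendix~\ref{A:lemma} records two elementary facts about angles.

\section{Notation and preliminaries} \label{S:notation}

We keep to the notation of \cite{HINW} where possible. The columns of a matrix $\B{A}$ are $\B{a}_1, \B{a}_2, \dots$, its pseudoinverse is $\B{A}^+$, and $[N] = \{1, \dots, N\}$. Vectors carry the Euclidean inner product and norm.

\subsection{Tensor operations}

The \emph{mode-$n$ matricization} $\B{X}_{(n)}$ of $\X \in \R^{I_1 \times \cdots \times I_N}$ is the matrix whose rows are labelled by the $n$th index of $\X$ and whose columns are labelled by the other indices. Given matrices $\B{B}^{(m)} \in \R^{I_m \times R}$, the \emph{Khatri--Rao product} $\bigodot_{m \neq n} \B{B}^{(m)}$ is the matrix whose $r$th column is the Kronecker product $\bigotimes_{m \neq n} \B{b}^{(m)}_r$, with entries ordered like the columns of $\B{X}_{(n)}$. The inner product of two such Kronecker products is the product of the inner products of their factors.

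\subsection{Tensor CP decompositions}

Throughout, $N \geq 3$ and
\begin{equation} \label{E:cp}
    \X = \sum_{r=1}^R \lambda_r \, \B{a}^{(1)}_r \circ \cdots \circ \B{a}^{(N)}_r,
    \qquad
    \kappa := \frac{\max_r \abs{\lambda_r}}{\min_r \abs{\lambda_r}}.
\end{equation}
Here $\circ$ is the outer product, the \emph{weights} $\lambda_r$ are nonzero, and the factor matrices $\B{A}^{(n)} \in \R^{I_n \times R}$ have unit columns. In matricized form,
\begin{equation} \label{E:unfold}
    \B{X}_{(n)} = \sum_{r=1}^R \lambda_r \, \B{a}^{(n)}_r \Bigl( \bigotimes_{m \neq n} \B{a}^{(m)}_r \Bigr)^{\!\top}.
\end{equation}

\begin{definition}[Coherence]
The decomposition \eqref{E:cp} is \emph{$\mu$-coherent}, where $\mu \geq 0$, if $\abs{\inner{\B{a}^{(n)}_i}{\B{a}^{(n)}_j}} \leq \mu$ for all $n$ and all $i \neq j$. It is \emph{orthogonal} if this holds with $\mu = 0$.
\end{definition}

\begin{definition}[Error of an approximate factor matrix]
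If $\B{B}^{(n)} \in \R^{I_n \times R}$ has unit columns, its \emph{error} is $\max_{r \in [R]} \abs{\sin \angle(\B{b}^{(n)}_r, \B{a}^{(n)}_r)}$.
\end{definition}

\section{Local convergence of CP-AltLS} \label{S:convergence}

A \emph{mode-$n$ update} takes as inputs matrices $\B{B}^{(m)} \in \R^{I_m \times R}$ ($m \neq n$) with unit columns, and computes the least squares solution
\begin{equation} \label{E:update}
    \widehat{\B{A}} := \B{X}_{(n)} \B{K} \B{H}^+,
    \qquad \text{where} \quad
    \B{K} := \bigodot_{m \neq n} \B{B}^{(m)}, \quad \B{H} := \B{K}^\top \B{K}.
\end{equation}
Its output is the matrix with columns $\widehat{\B{a}}_r / \norm{\widehat{\B{a}}_r}$.

CP-AltLS starts from matrices $\B{A}^{(n,0)}$ with unit columns. In iteration $k \geq 1$ it computes $\B{A}^{(n,k)}$ by a mode-$n$ update, for $n = 1, \dots, N$ in turn. There are two versions.
\begin{itemize}
    \item In the standard \emph{serial} algorithm \cite[Algorithm~1]{HINW}, the inputs are $\B{A}^{(m,k)}$ for $m < n$ and $\B{A}^{(m,k-1)}$ for $m > n$.
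    \item In the \emph{parallel} algorithm \cite[Algorithm~2]{HINW}, the inputs are $\B{A}^{(m,k-1)}$ for all $m \neq n$.
\end{itemize}
The approximate weights $\lambda^{(k)}_r$ are the norms $\norm{\widehat{\B{a}}_r}$ from any one update of iteration $k$. The error after $k$ iterations is
\[
    \epsilon_k := \max_{n \in [N],\, r \in [R]} \abs{\sin \angle(\B{a}^{(n,k)}_r, \B{a}^{(n)}_r)}.
\]

The following results hold for both versions. Their proofs also show that no column $\widehat{\B{a}}_r$ vanishes, so that all iterates are defined. The first gives convergence of order $N-1$ in the orthogonal case.

\begin{theorem}[Orthogonally decomposable tensors; cf.\ {\cite[Theorem~3.2]{HINW}}] \label{T:odeco}
Let the decomposition \eqref{E:cp} be orthogonal, and let
\[
    \epsilon_0 < \tfrac{1}{16} \, \kappa^{-\frac{1}{N-2}} R^{-\frac{1}{N-1}}.
\]
Then there is a $\rho < 1$ such that, for all $k \geq 1$,
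\begin{enumerate}
    \item[\textup{(a)}] $\epsilon_k \leq \bigl( 4 \, \kappa^{\frac{1}{N-1}} R^{\frac{1}{2(N-1)}} \, \epsilon_{k-1} \bigr)^{N-1}$;
    \item[\textup{(b)}] $\epsilon_k \leq \rho^{(N-1)^k}$.
\end{enumerate}
\end{theorem}

The second gives linear convergence when the coherence is small.

\begin{theorem}[Incoherently decomposable tensors; cf.\ {\cite[Theorem~3.4]{HINW}}] \label{T:ideco}
Let the decomposition \eqref{E:cp} be $\mu$-coherent, and let
\[
    \max\{\epsilon_0, \mu\} \leq \tfrac{1}{72} \, \kappa^{-\frac{1}{N-2}} R^{-\frac{2}{2N-3}}.
\]
Then $\epsilon_k \leq \frac{1}{2} \epsilon_{k-1}$ for all $k \geq 1$.
\end{theorem}

In either case, the weights are recovered up to sign.

\begin{corollary}[Weights; cf.\ {\cite[Corollary~3.5]{HINW}}] \label{C:weights}
In the setting of either theorem, $(\lambda^{(k)}_r)^2 = \lambda_r^2 + \mathcal{O}(\epsilon_{k-1})$ for every $r \in [R]$.
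\end{corollary}

\begin{remark}
The incoherent theorem of \cite{HINW} assumes $\max\{\epsilon_0, \mu\} < C \kappa^{-1/(N-2)} R^{-2/(N-2)}$. Since $2N-3 > N-2$, Theorem~\ref{T:ideco} implies it with $C = 1/72$. The proofs in \cite{HINW} give the constants $1/288$ and about $1.7 \times 10^{-4}$ in place of $1/16$ and $1/72$.
\end{remark}

\subsection{The error after one update} \label{SS:update}

Let the decomposition \eqref{E:cp} be $\mu$-coherent. We call $\epsilon \geq 0$ \emph{admissible} if
\begin{equation} \label{E:admissible}
    q(\epsilon) := 2^N \kappa \, (R + R^2 \mu)^{\frac12} (\mu + 2\epsilon)^{N-2} < 1
    \qquad \text{and} \qquad
    R (\mu + 2\epsilon)^{N-1} \leq \tfrac12.
\end{equation}
The number $q(\epsilon)$ will be the contraction factor, and the second condition makes $\B{H}$ diagonally dominant. The proof below has three steps: we rewrite the normal equations in terms of the errors, bound the coefficients, and examine the largest error.

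\begin{proposition}[One update] \label{P:update}
If $\epsilon$ is admissible and every input of a mode-$n$ update has error at most $\epsilon$, then the output is defined and has error at most $q(\epsilon) \, \epsilon$.
\end{proposition}

\begin{proof}
\emph{Step 1: the normal equations.}
The least squares solution \eqref{E:update} satisfies $\widehat{\B{A}} \B{H} = \B{X}_{(n)} \B{K}$. By \eqref{E:unfold}, the $j$th column of this identity is
\begin{equation} \label{E:normal}
    \sum_i h_{ij} \, \widehat{\B{a}}_i = \sum_i \lambda_i p_{ij} \, \B{a}^{(n)}_i,
    \qquad
    h_{ij} = \prod_{m \neq n} \inner{\B{b}^{(m)}_i}{\B{b}^{(m)}_j},
    \quad
    p_{ij} := \prod_{m \neq n} \inner{\B{a}^{(m)}_i}{\B{b}^{(m)}_j}.
\end{equation}
Put $\B{z}_i := \widehat{\B{a}}_i - \lambda_i p_{ii} \, \B{a}^{(n)}_i$. Because $h_{jj} = 1$, the term $i = j$ on the right cancels when we substitute, leaving
\begin{equation} \label{E:key}
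    \B{z}_j + \sum_{i \neq j} h_{ij} \, \B{z}_i
    = \sum_{i \neq j} \lambda_i (p_{ij} - p_{ii} h_{ij}) \, \B{a}^{(n)}_i .
\end{equation}

\emph{Step 2: the coefficients.}
Let $\delta := \mu + 2\epsilon$ and $i \neq j$. In each mode $m \neq n$, with the superscript omitted, Lemma~\ref{L:angle}(a) gives successively
\[
    \abs{\inner{\B{a}_i}{\B{b}_j}} \leq \mu + \epsilon,
    \qquad
    \abs{\inner{\B{b}_i}{\B{b}_j}} \leq \mu + 2\epsilon,
    \qquad
    \abs{\inner{\B{a}_i}{\B{b}_j} - \inner{\B{a}_i}{\B{b}_i} \inner{\B{b}_i}{\B{b}_j}} \leq \epsilon.
\]
Thus $p_{ij}$ and $p_{ii} h_{ij}$ are each a product of $N-1$ numbers of modulus at most $\delta$, and corresponding factors differ by at most $\epsilon$. Exchanging the factors one at a time gives the second of the bounds
\[
    \abs{h_{ij}} \leq \delta^{N-1} \leq \frac{1}{2R},
    \qquad
    \abs{p_{ij} - p_{ii} h_{ij}} \leq (N-1) \, \delta^{N-2} \epsilon.
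\]

\emph{Step 3: the largest error.}
Choose $j$ with $\norm{\B{z}_j}$ maximal. The left side of \eqref{E:key} then has norm at least $\frac12 \norm{\B{z}_j}$. For the right side, expanding the square shows that $\norm{\sum_i x_i \B{a}^{(n)}_i}^2 \leq (R + R^2 \mu) \max_i x_i^2$ for any scalars $x_i$. Hence, for every $r$,
\[
    \norm{\B{z}_r} \leq \norm{\B{z}_j}
    \leq 2(N-1) \, \kappa \abs{\lambda_r} \, (R + R^2 \mu)^{\frac12} \, \delta^{N-2} \epsilon.
\]
Since $(4\epsilon)^{N-2} \leq q(\epsilon) < 1$, we have $\epsilon < \frac14$, and so $\abs{p_{rr}} \geq (1 - \epsilon^2)^{\frac{N-1}{2}} \geq (\frac34)^{N-1}$. As $N - 1 \leq (\frac32)^{N-1}$, it follows that $2(N-1) \leq 2^N \abs{p_{rr}}$. Therefore
\begin{equation} \label{E:column}
    \norm{\widehat{\B{a}}_r - \lambda_r p_{rr} \, \B{a}^{(n)}_r}
    \leq q(\epsilon) \, \epsilon \, \abs{\lambda_r p_{rr}}
    < \abs{\lambda_r p_{rr}}.
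\end{equation}
In particular $\widehat{\B{a}}_r \neq \B{0}$, and Lemma~\ref{L:angle}(b) gives $\abs{\sin \angle(\widehat{\B{a}}_r, \B{a}^{(n)}_r)} \leq q(\epsilon) \, \epsilon$.
\end{proof}

Suppose now that $\epsilon_{k-1}$ is admissible. An update whose inputs have error at most $\epsilon_{k-1}$ has an output of error at most $q(\epsilon_{k-1}) \epsilon_{k-1} \leq \epsilon_{k-1}$. By induction on $n$, this applies to every update in iteration $k$, whether or not earlier outputs are reused as inputs. Both expressions in \eqref{E:admissible} increase with $\epsilon$, so $\epsilon_k$ is admissible too. Consequently, for both versions of the algorithm,
\begin{equation} \label{E:recursion}
    \text{$\epsilon_0$ admissible}
    \quad \Longrightarrow \quad
    \epsilon_k \leq q(\epsilon_{k-1}) \, \epsilon_{k-1} \leq q(\epsilon_0) \, \epsilon_{k-1}
    \quad \text{for all $k \geq 1$.}
\end{equation}
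It remains to substitute the hypotheses of the two theorems.

\subsection{Local convergence for orthogonally decomposable tensors} \label{SS:odeco}

\begin{proof}[Proof of Theorem~\ref{T:odeco}]
Take $\mu = 0$. Then $q(\epsilon) = (\beta \epsilon)^{N-2}$, where
\[
    1 \leq \beta := \bigl( 4^{N-1} \kappa R^{\frac12} \bigr)^{\frac{1}{N-2}}
    \leq 16 \, \kappa^{\frac{1}{N-2}} R^{\frac{1}{N-1}}
\]
because $N - 1 \leq 2(N-2)$. The hypothesis gives $\rho := \beta \epsilon_0 < 1$ and $R (2\epsilon_0)^{N-1} \leq 8^{-(N-1)}$, so $\epsilon_0$ is admissible. Now \eqref{E:recursion} reads $\epsilon_k \leq \kappa R^{1/2} (4 \epsilon_{k-1})^{N-1}$, which is (a). Equivalently, $\beta \epsilon_k \leq (\beta \epsilon_{k-1})^{N-1}$. Hence $\epsilon_k \leq \beta \epsilon_k \leq \rho^{(N-1)^k}$, which is (b).
\end{proof}

\subsection{Local convergence for incoherently decomposable tensors} \label{SS:ideco}

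\begin{proof}[Proof of Theorem~\ref{T:ideco}]
Let $\tau := R^{-2/(2N-3)}$, so that $R \tau^{N - 3/2} = 1$ and $R^{-1} \leq \tau \leq 1$. The hypothesis gives $\mu + 2\epsilon_0 \leq \kappa^{-1/(N-2)} \tau / 24$ and $R + R^2 \mu \leq 2 R^2 \tau$. Using $2^N \leq 8^{N-2}$, we obtain
\[
    q(\epsilon_0) \leq 8^{N-2} \sqrt{2} \, R \tau^{\frac12} \Bigl( \frac{\tau}{24} \Bigr)^{N-2}
    = \frac{\sqrt{2}}{3^{N-2}} < \frac12,
    \qquad
    R (\mu + 2\epsilon_0)^{N-1} \leq \frac{\tau^{1/2}}{24^{N-1}} < \frac12.
\]
The theorem follows from \eqref{E:recursion}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C:weights}]
Apply \eqref{E:column} with $\epsilon = \epsilon_{k-1}$ to the update that defines $\lambda^{(k)}_r = \norm{\widehat{\B{a}}_r}$. Bernoulli's inequality gives $1 \geq \abs{p_{rr}} \geq (1 - \epsilon^2)^{\frac{N-1}{2}} \geq 1 - \frac{N-1}{2} \epsilon^2$, so
\[
    \bigl\lvert \lambda^{(k)}_r - \abs{\lambda_r} \bigr\rvert
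    \leq \abs{\lambda_r} \Bigl( q(\epsilon_{k-1}) \, \epsilon_{k-1} + \frac{N-1}{2} \, \epsilon_{k-1}^2 \Bigr)
    = \mathcal{O}(\epsilon_{k-1}).
\]
Multiplying by the bounded quantity $\lambda^{(k)}_r + \abs{\lambda_r}$ completes the proof.
\end{proof}

\section{An example} \label{S:example}

The following example, which is not needed for the proofs, shows that Theorem~\ref{T:odeco}(a) has the right exponent and the right dependence on $\kappa$ and $R$.

Let $R \geq 2$, let every $\B{A}^{(n)}$ be the identity matrix, with columns $\B{e}_1, \dots, \B{e}_R$, and let the weights be $1, \kappa, \dots, \kappa$. In every mode, start from $\B{b}_1 = \B{e}_1$ and $\B{b}_j = c \, \B{e}_j + \epsilon \, \B{e}_1$ for $j \geq 2$, where $0 < \epsilon < 1$ and $c = \sqrt{1 - \epsilon^2}$. Then $\epsilon_0 = \epsilon$. With $t := \epsilon^{N-1}$, the normal equations \eqref{E:normal} for the first update are
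\[
    \widehat{\B{a}}_1 + t \sum_{i \geq 2} \widehat{\B{a}}_i = \B{e}_1,
    \qquad
    (1 - t^2) \, \widehat{\B{a}}_j + t \Bigl( \widehat{\B{a}}_1 + t \sum_{i \geq 2} \widehat{\B{a}}_i \Bigr)
    = \kappa c^{N-1} \B{e}_j + t \, \B{e}_1
    \quad (j \geq 2).
\]
Substituting the first equation into the others, we find
\[
    \widehat{\B{a}}_j = \frac{\kappa c^{N-1}}{1 - t^2} \, \B{e}_j \quad (j \geq 2),
    \qquad
    \widehat{\B{a}}_1 = \B{e}_1 - \frac{\kappa t c^{N-1}}{1 - t^2} \sum_{j \geq 2} \B{e}_j.
\]
For both versions of the algorithm, it follows that $\epsilon_1 \geq (1 - o(1)) \, \kappa \sqrt{R-1} \, \epsilon_0^{N-1}$ as $\epsilon_0 \to 0$. The upper bound in Theorem~\ref{T:odeco}(a) is $4^{N-1} \kappa \sqrt{R} \, \epsilon_0^{N-1}$.

\section{Conclusion}

Both local convergence theorems of Hu, Iwen, Needell, and Wang follow from the identity \eqref{E:key}. It shows that an update multiplies the error bound $\epsilon$ by a factor proportional to $(\mu + 2\epsilon)^{N-2}$. For small $\mu$ this yields linear convergence, and for $\mu = 0$ it yields convergence of order $N-1$. We do not claim that the resulting regions of convergence are the largest possible.

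\appendix
\section{A technical lemma} \label{A:lemma}

\begin{lemma} \label{L:angle}
Let $\B{u}$ and $\B{v}$ be nonzero vectors, and let $s := \abs{\sin \angle(\B{u}, \B{v})}$.
\begin{enumerate}
    \item[\textup{(a)}] If $\B{u}, \B{v}, \B{w}$ are unit vectors, then $\abs{\inner{\B{u}}{\B{w}} - \inner{\B{u}}{\B{v}} \inner{\B{v}}{\B{w}}} \leq s$. In particular, $\abs{\inner{\B{u}}{\B{w}}} \leq \abs{\inner{\B{v}}{\B{w}}} + s$.
    \item[\textup{(b)}] $s \leq \norm{\B{u} - \B{v}} / \norm{\B{u}}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The distance from $\B{u}$ to the line spanned by $\B{v}$ is $s \norm{\B{u}}$. This gives (b), since $\B{v}$ lies on that line. For unit vectors it says that $\B{u} - \inner{\B{u}}{\B{v}} \B{v}$ has norm $s$, and taking the inner product with $\B{w}$ gives (a).
\end{proof}

\end{document}
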